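# Which rotations erase the richness bias of Adam?

Claude

*Autonomous unpublished manuscript*

## Abstract

On a Gaussian mixture with a nonlinear Bayes boundary, sign gradient descent (SignGD) trains a two-layer ReLU network to a nonlinear classifier. DePavia, Charisopoulos and Willett gave a sufficient condition for a rotation of the data to make that classifier linear. We replace their condition by an exact one, and prove it for Adam with any momentum parameters $\beta_1\le\beta_2<1$. For every planar mixture in the family, our criterion decides all but finitely many rotation angles. On one side of it, every initialization leads to the same linear classifier. On the other, wide randomly initialized networks end up nonlinear. For well-separated clusters the critical angle is exponentially smaller than the angle previously required, and we compute its leading constant. Richness can also return at larger angles. Finally, for a uniformly random rotation of $\mathbb R^d$, we show that collapse from every initialization has a sharp threshold at signal-to-noise ratio $\sqrt{\pi\log d}$.

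## 1 Introduction

Adam [5] rescales each coordinate of the gradient separately, and this affects which predictor it learns. Vasudeva et al. [9] demonstrated the effect on a mixture of three Gaussians. There, gradient flow trains a two-layer ReLU network to a linear classifier. SignGD, the memoryless version of Adam, finds a piecewise linear classifier that resembles the Bayes rule.

DePavia, Charisopoulos and Willett [1] showed that this *richness bias* depends on the coordinate system. For each angle $\gamma\in(0,\pi/4]$ they exhibit mixtures for which, after a rotation by $\gamma$, SignGD learns the linear rule $\operatorname{sign}(x_1+x_2)$.

Their theorem is restricted to SignGD in the plane, and its hypothesis is much stronger than their experiments suggest is needed. For the mixture in those experiments the hypothesis forces $\gamma>23^\circ$. Yet both SignGD and Adam are observed to give a linear boundary at $\gamma=\pi/32\approx5.6^\circ$. This leaves a basic question:

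> *Exactly which rotations make Adam learn a linear classifier?*

We answer it for every planar mixture in the family, up to finitely many borderline angles, and we locate the threshold for random rotations in high dimension. The proof in [1] needs the gradient to have one sign pattern everywhere. We show that only its signs on a certain cone matter, and we determine those signs exactly.

**Organization.** Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 treats planar rotations, Section 5 random rotations, and Section 6 finite data. Appendix A defines the algorithms, and Appendix B contains the proofs.

### 1.1 Notation and background

The Euclidean norm is $\|\cdot\|$, and $\bar w=w/\|w\|$. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. We put $e(\theta)=(\cos\theta,\sin\theta)$, and $U(\gamma)$ is the counterclockwise rotation by $\gamma$. The *cube* is $[-1,1]^d$. The letters $c,C$ denote positive constants that may change from line to line.

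## 2 Overview of main results

As in [1, 9], the model is
$$f(W;x)=\sum_{k=1}^m a_k\operatorname{ReLU}\langle w_k,x\rangle ,$$
with fixed outer weights $a_k\in\{\pm1\}$, trained on the linear correlation loss. The mixture has a slope parameter $\omega>1$ and a signal-to-noise ratio $S>0$.

**Theorem 1** (Informal; see Theorems 3 and 6). *There is an explicit function $\Gamma$, independent of the hyperparameters of Adam, with the following properties.*

1. *If $\gamma>\Gamma(\gamma)$, Adam learns $\operatorname{sign}(x_1+x_2)$ from every initialization.*
2. *If $\gamma<\Gamma(\gamma)$, a wide randomly initialized network learns a nonlinear classifier with high probability.*
3. *For fixed $S$ and large $\omega$, the two cases are separated by a single angle $\gamma_*=\exp(-(1+o(1))S^2\omega^2/16)$.*

In the regime of item 3, the theorem of [1] requires $\gamma>2\operatorname{arccot}\omega\approx2/\omega$.

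Our second result concerns a typical coordinate system in high dimension. Let $\nu$ be the mean of the positive class along the first signal direction, in units of the noise level.

**Theorem 2** (Informal; see Theorem 7). *Fix $\omega>1+\sqrt2$, apply a uniformly random rotation of $\mathbb R^d$, and let $d,\nu\to\infty$. Above the threshold $\nu=\sqrt{\pi\log d}$, all runs of Adam learn one linear classifier. Below it, neurons have superpolynomially many attractors and nonlinear limits occur.*

## 3 Related works

**Rich and simple decision boundaries.** The data model and its population gradient come from [9], whose Theorem 2 concerns SignGD at $\gamma=0$. The closest result to ours is the main theorem of [1], which we compare with ours in Section 4.2. For the Gaussian mixture, both papers study momentum through experiments only.

**Rotations and adaptive methods.** The dependence of Adam on the basis has been studied for convergence speed [11, 13] and for low-rank bias [7]. Kim, Song and Yun [4] use Haar rotations to compare Adam with row-normalized methods. These works address questions other than the linearity of a learned ReLU classifier.

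**The $\ell_\infty$ geometry of Adam.** On separable data with exponentially tailed losses, Adam is biased toward the $\ell_\infty$ margin under suitably decaying step sizes [2, 12]. This can fail for other schedules [3]. Our data are not separable, our loss is linear, and our step size is constant. We do borrow from [2, 12] the idea that the moments of Adam track a slowly varying gradient.

Xie and Li [10] proved that if AdamW converges, its limit is a KKT point of an $\ell_\infty$-constrained problem. Our Lemma 9 is a version of their bound on the average update, and Lemma 11 builds on their Frank–Wolfe interpretation. We prove approach to the KKT set without assuming convergence, and then analyze that set. Kumar and Haupt [6] relate gradient flow to KKT points of a correlation function on the Euclidean sphere.

## 4 Decision boundaries under planar rotation

### 4.1 Problem setup

**Data distribution.** The label $y$ is uniform on $\{\pm1\}$. Given $y=1$, the mean of $x\in\mathbb R^d$ is $(\mu_1,\pm\mu_2,0,\dots,0)$ with a uniformly random sign. Given $y=-1$, it is $(-\mu_3,0,\dots,0)$. The noise is $\mathcal N(0,\sigma^2I_d)$. The learner observes $(Ux,y)$ for some $U\in O(d)$. We keep the realizability assumption of [1, 9].

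**Assumption 1.** *We have $\mu_2>0$, $\mu_1=\frac{\mu_2}2(\omega-\frac1\omega)$ and $\mu_3=\frac{\mu_2}2(\omega+\frac1\omega)$ for some $\omega>1$.*

Put
$$S=\mu_2/\sigma,\qquad \nu=\mu_1/\sigma,\qquad\lambda=\mu_3/\sigma,\qquad\alpha=2\operatorname{arccot}\omega\in(0,\pi/2).$$
Then $(\nu,S)=\lambda e(\alpha)$. The condition $\omega>1+\sqrt2$ is equivalent to $\alpha<\pi/4$.

**Training objective.** We minimize
$$-\frac4\sigma\,\mathbb E[y f(W;Ux)]=-\sum_ka_kF(w_k).$$
The factor $4/\sigma$ only rescales the stability constant $\epsilon$ of Adam. Let $b_1,b_2$ be the first two columns of $U$, and set
$$c_0=\lambda b_1,\qquad c_{1}=\nu b_1+Sb_2,\qquad c_{2}=\nu b_1-Sb_2,\qquad\zeta_j=\langle c_j,\bar w\rangle .$$
With $\psi(z)=z\Phi(z)+\phi(z)$, Gaussian integration gives
$$F(w)=\|w\|\,[\psi(\zeta_1)+\psi(\zeta_2)-2\psi(-\zeta_0)].$$
Let $\kappa=\phi(\zeta_1)+\phi(\zeta_2)-2\phi(\zeta_0)$ and $\Pi=I-\bar w\bar w^\top$. For $w\ne0$, differentiation gives
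$$\nabla F(w)=\Phi(\zeta_1)c_1+\Phi(\zeta_2)c_2+2\Phi(-\zeta_0)c_0+\kappa\bar w,\tag{1}$$
$$\|w\|\nabla^2F(w)=\kappa\Pi+\Pi\big[\phi(\zeta_1)c_1c_1^\top+\phi(\zeta_2)c_2c_2^\top-2\phi(\zeta_0)c_0c_0^\top\big]\Pi.\tag{2}$$
Formula (1) is [9, Proposition 2]. We use the convention $\operatorname{ReLU}'(0)=1$ of [1, 9], so $\nabla F(0)=c_1+c_2+2c_0$.

**Assumption 2.** *Adam has a constant step size $\eta>0$ and parameters $0\le\beta_1\le\beta_2<1$. Unless stated otherwise, $\epsilon=0$. Both signs occur among the $a_k$.*

Both assumptions are in force throughout. The range of momenta includes SignGD, the default $(0.9,0.999)$, and the pair $(0.9999,0.9999)$ used in [1]. We call neuron $k$ *positive* or *negative* according to $a_k$, and write $m_\pm$ for the two counts.

**Definition 1.** A run *collapses to $s\in\mathbb R^d$* if $w_{k,t}/(\eta t)\to a_ks$ for all $k$. It is *nonlinear* if for some $x$ both $f(W_t;x)/t$ and $f(W_t;-x)/t$ have positive lower limit.

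Under collapse, $f(W_t;x)/(\eta t)$ tends to $m_+\operatorname{ReLU}\langle s,x\rangle-m_-\operatorname{ReLU}\langle -s,x\rangle$. The limiting classifier is therefore $\operatorname{sign}\langle s,x\rangle$. A nonlinear run assigns the label $+1$ to two opposite open cones, which no rule of that form can do.

### 4.2 An exact criterion for Adam

Let $d=2$. Adam commutes with signed permutations of the coordinates, and the unrotated mixture is symmetric under $x_2\mapsto-x_2$. It therefore suffices to consider $U=U(\gamma)$ with $0\le\gamma\le\pi/4$. We study $\gamma>0$.

Let $g(\theta)$ be the gradient (1) of the *unrotated* problem at $e(\theta)$, and let $G(\theta)$ be its polar angle. Define
$$\Gamma(\gamma)=\max_{0\le\theta\le\pi/4+\gamma}G(\theta).$$

**Theorem 3.** *Let $\omega>1$, $S>0$ and $\gamma\in(0,\pi/4]$. Then $W_t/(\eta t)$ converges from every initialization, and the following hold.*

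1. *If $\gamma>\Gamma(\gamma)$, every run collapses to $(1,1)$.*
2. *If $\gamma<\Gamma(\gamma)$, there are nonempty open sets $O_1,O_2\subset\mathbb R^2$ such that the run is nonlinear whenever each contains the initial weight of a positive neuron.*
3. *We always have $0<\Gamma(\gamma)<\alpha$. For each $(\omega,S)$, only finitely many angles satisfy $\gamma=\Gamma(\gamma)$.*

In case 2, suppose the initial rows are i.i.d. with an everywhere positive density, such as a Gaussian of any scale. Then the run is nonlinear with probability at least $1-2(1-p_0)^{m_+}$, where $p_0=\min_j\mathbb P(w_{1,0}\in O_j)>0$ does not depend on the width.

The main theorem of [1] is the conclusion of case 1 for $\beta_1=\beta_2=0$. Its hypothesis includes
$$\frac1S\le\sqrt{\frac\pi2}\left(\frac12\Big(c_\mu\omega-\frac2\omega\Big)\sin\gamma-\cos\gamma\right)$$
for a certain $c_\mu\in[\frac12,1]$. Since $\cot\alpha=\frac12(\omega-\frac1\omega)$, positivity of the right side already forces $\gamma>\alpha$. So Theorem 3 contains that theorem. It also shows that no condition on $S$ is needed once $\gamma\ge\alpha$.

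The proof rests on the following description of $G$.

**Lemma 4.** *We have $g_1>0$ everywhere. The function $G$ is odd, vanishes at $0$ and $\pi$, and satisfies $0<G<\alpha$ on $(0,\pi)$. There is $\theta_c\in(\frac\pi4,\frac\pi2-\frac\alpha2)$ such that $G$ increases strictly on $[0,\theta_c]$ and decreases strictly on $[\theta_c,\frac\pi2]$. Finally, $G(\pi-\theta)\le G(\theta)$ for $\theta\in[0,\frac\pi2]$.*

In particular,
$$\Gamma(\gamma)=G\big(\min\{\theta_c,\ \pi/4+\gamma\}\big).\tag{3}$$

**Lemma 5.** *If $\gamma>\Gamma(\gamma)$, then $\partial_1F>0$ everywhere, and $\partial_2F(w)>0$ whenever $w\neq0$ and $|w_2|\le|w_1|$.*

For SignGD, Lemma 5 gives case 1 quickly. The first coordinate of a neuron moves by $a_k\eta$ at every step, and the second moves by at most $\eta$. The direction of the neuron therefore approaches the cone $|w_2|\le|w_1|$. From some time on, the second coordinate also moves by $a_k\eta$ at every step. Appendix B.3 extends this argument to Adam.

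### 4.3 The critical angle is exponentially small

**Theorem 6.**

1. *Fix $S_0>0$, $\alpha_0<\pi/4$ and $0<\gamma_1<\pi/4-\alpha_0$. Let $\lambda\to\infty$ subject to $S\ge S_0$ and $\alpha\le\alpha_0$. Eventually there is $\gamma_*\in(0,\gamma_1)$ such that $\gamma<\Gamma(\gamma)$ on $(0,\gamma_*)$ and $\gamma>\Gamma(\gamma)$ on $(\gamma_*,\gamma_1]$. It satisfies*
$$\gamma_*=(1+o(1))\,\frac{\nu+S}{4\sqrt\pi\,\nu(\nu-S)}\,\exp\Big(-\frac{(\nu-S)^2}4\Big).$$
*If $\alpha_0<\pi/8$, then $\gamma>\Gamma(\gamma)$ on all of $(\gamma_*,\pi/4]$.*
2. *Fix $\omega$ and $\gamma\in(0,\pi/4]$ with $\pi/4-\alpha<\gamma<\alpha$. Then $\gamma<\Gamma(\gamma)$ for all large $S$.*

For fixed $\omega$ and $\gamma$ and large $S$, Theorems 3 and 6 give the following picture.

| Half-angle $\alpha$ between the positive clusters | Every run collapses | Nonlinear runs occur |
|---|---|---|
| $\alpha\le\pi/8$ | all $\gamma\in(0,\pi/4]$ | none |
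| $\pi/8<\alpha<\pi/4$ | $\gamma<\pi/4-\alpha$ or $\gamma\ge\alpha$ | $\pi/4-\alpha<\gamma<\alpha$ |
| $\alpha>\pi/4$ | none | all $\gamma\in(0,\pi/4]$ |

In the middle row the effect of rotation is not monotone. Richness is lost at the exponentially small angle $\gamma_*$, returns on an interval of larger angles, and is then lost again.

## 5 Implicit bias under random rotation

We now take $U$ Haar distributed on $O(d)$ and put $s=\operatorname{sign}(b_1)\in\{\pm1\}^d$.

**Theorem 7.** *Fix $\omega>1+\sqrt2$, $\beta_1$, $\beta_2$ and $\delta\in(0,1)$. Let $d\to\infty$ and $\nu=\nu_d\to\infty$. With probability tending to one over $U$, the following hold for all widths, step sizes and initializations.*

1. *Every limit point of $w_{k,t}/(\eta t)$ agrees with $a_ks$ in at least $(1-\delta)d$ coordinates.*
2. *If $\nu^2\ge(1+\delta)\pi\log d$, the run collapses to $s$.*
3. *If $\nu^2\le(1-\delta)\pi\log d$, at least $2^{d^{\delta/8}}$ vertices of the cube are limits of $w_{k,t}/(\eta t)$ for positive neurons, each from a nonempty open set of initial weights. A run in which three of these vertices occur as such limits is nonlinear.*

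By part 1, the neurons are nearly aligned even below the threshold. The threshold concerns exact collapse, which is the conclusion of the theorem in [1].

The constant $\pi$ comes from a competition between two terms of (1). At the vertex $s$, the radial coefficient $\kappa$ is about $e^{-\nu^2/\pi}$, and it pushes each coordinate to keep its current sign. The weakest signal coordinate has $\sqrt d\,|b_{1,i}|\approx1/d$. The two are comparable when $\nu^2\approx\pi\log d$.

## 6 The finite data regime

Planar collapse is stable under gradient errors and a positive stability constant.

**Proposition 8.** *Let $d=2$ and $\gamma>\Gamma(\gamma)$. There are $\delta_0,C>0$, depending only on $(\omega,S,\gamma)$, with the following property. Suppose every gradient entry supplied to Adam has error at most $\delta$, and $\delta+\epsilon\le\delta_0$. Then from every initialization and for every $k$,*
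$$\limsup_{t\to\infty}\Big\|\frac{w_{k,t}}{\eta t}-a_k(1,1)\Big\|_\infty\le C(\delta+\epsilon).$$

This applies to the empirical loss on $N$ samples. For a VC-subgraph class with a square-integrable envelope, the expected uniform deviation of sample means is $O(N^{-1/2})$ [8, Theorems 2.6.7 and 2.14.1]. The functions $(x,y)\mapsto yx_i\mathbf 1\{\langle w,x\rangle\ge0\}$, $w\in\mathbb R^2$, form such a class. Hence we may take $\delta=O_{\mathbb P}(N^{-1/2})$.

**The experiment of [1].** Take $\omega=2(1+\sqrt2)$, $S=1.15$ and $\gamma=\pi/32\approx0.098$. Here $\alpha\approx0.408$, so the theorem of [1] does not apply.

At $\theta=\pi/4+\gamma$ we have $(\zeta_0,\zeta_1,\zeta_2)\approx(1.837,2.575,0.797)$, and (1) gives $g(\theta)\approx(5.027,0.361)$. In the notation of Appendix B.2, $r(\theta+\alpha)\approx2.54$ exceeds $2r(\theta)\approx0.89$, so $\theta<\theta_c$. By (3), $\Gamma(\gamma)\approx0.072<\gamma$. This experiment therefore lies in the collapse phase of Theorem 3.

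## 7 Conclusions and future work

For the planar mixtures of [9], one scalar inequality determines whether a rotation forces Adam to learn a linear classifier. Momentum does not change the inequality. The critical angle can be exponentially small, and in high dimension a signal of order $\sqrt{\log d}$ gives exact collapse under most rotations.

As in the theory of [1, 9], we fix the outer layer and use the correlation loss. We leave open the finitely many angles with $\gamma=\Gamma(\gamma)$, the range $\beta_1>\beta_2$, and the size of the basins that lead to nonlinear runs.

## Appendix A Review of the optimization methods

The loss is a sum over neurons and Adam acts coordinatewise, so neurons evolve independently. Fix a neuron with outer weight $a$, and put $H=aF$. Let $h_t$ be the negative loss gradient supplied at time $t$. With exact gradients, $h_t=\nabla H(w_t)$.

Standard bias-corrected Adam is the recursion
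$$w_{t+1}=w_t+\eta u_t,\qquad u_t=\frac{\hat m_t}{\sqrt{\hat v_t+\epsilon}},\qquad \hat m_t=\sum_{j=0}^tp_{t,j}h_{t-j},\qquad \hat v_t=\sum_{j=0}^tq_{t,j}h_{t-j}^2,$$
where
$$p_{t,j}=\frac{(1-\beta_1)\beta_1^j}{1-\beta_1^{t+1}},\qquad q_{t,j}=\frac{(1-\beta_2)\beta_2^j}{1-\beta_2^{t+1}}.$$
Operations are coordinatewise, with $0/0=0$ and $0^0=1$. Each family of weights sums to one, and both are bounded by $\beta_2^j$. SignGD is the case $\beta_1=\beta_2=\epsilon=0$.

The gradient is invariant under positive scaling of $w$. After replacing $w_t$ by $w_t/\eta$, we may assume $\eta=1$ in all proofs.

## Appendix B Proofs

### B.1 Adam on a homogeneous objective

Constants in this subsection may depend on $F$, $d$, $\beta_1$ and $\beta_2$. The first lemma adapts an argument of [10].

**Lemma 9.** *For any bounded scalar inputs $h_t$ and any $\epsilon\ge0$,*
$$|u_t|\le K:=(1-\beta_2)^{-1/2},\qquad\sum_{t<T}|u_t|\le T+C.$$
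*Here $C$ depends only on $\beta_1,\beta_2$, an upper bound on $|h_t|$, and a lower bound on the magnitude of the first nonzero input.*

*Proof.* By Jensen's inequality, $\hat m_t^2\le\sum_j\beta_2^jh_{t-j}^2\le K^2\hat v_t$. This is the first bound, and it implies the second if $\beta_2=0$.

Let $\beta_2>0$. Put $h_t=0$ for $t<0$, and define
$$n_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jh_{t-j}^2,\qquad v_t=(1-\beta_2)\sum_{j\ge0}\beta_2^jh_{t-j}^2.$$
Let $t_0$ index the first nonzero input, so $u_t=0$ for $t<t_0$. For $t\ge t_0$, Jensen's inequality and $\beta_1\le\beta_2$ give $u_t^2\le n_t/v_t$. Substituting $h_t^2=(v_t-\beta_2v_{t-1})/(1-\beta_2)$ yields
$$\frac{n_t}{v_t}=1+\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{j\ge1}\beta_1^{j-1}\Big(1-\frac{v_{t-j}}{v_t}\Big).$$
For each $j$,
$$\sum_{t_0\le t<T}\Big(1-\frac{v_{t-j}}{v_t}\Big)\le j+\sum_{t_0+j\le t<T}\log\frac{v_t}{v_{t-j}}\le j+j\log\frac{\sup_t h_t^2}{(1-\beta_2)\beta_2^jh_{t_0}^2}\le Cj^2,$$
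because the logarithms telescope along residue classes modulo $j$. Hence $\sum_{t<T}u_t^2\le T+C$. Now use $|u|\le(1+u^2)/2$. ∎

**Lemma 10.** *Suppose $\|h_t-\nabla H(w_t)\|_\infty\le\delta$ for all $t$. Whenever $w_t\neq0$,*
$$|\hat m_{t,i}-\partial_iH(w_t)|\le\delta+\frac C{\|w_t\|},\qquad\Big|\sqrt{\hat v_{t,i}}-|\partial_iH(w_t)|\Big|\le\delta+\frac C{\|w_t\|}.\tag{4}$$
*If $\delta=\epsilon=0$, then also*
$$H(w_{t+1})-H(w_t)\ge\|\nabla H(w_t)\|_1-C/\|w_t\|.\tag{5}$$
*The constants do not depend on $w_0$.*

*Proof.* The gradient is bounded, scale invariant, and smooth on the sphere. Hence $\|\nabla H(w')-\nabla H(w)\|\le C\|w'-w\|/\|w\|$ for all $w\ne0$ and all $w'$. Since steps are bounded,
$$\|h_{t-j}-\nabla H(w_t)\|_\infty\le\delta+Cj/\|w_t\|.$$
Averaging with weights $p_{t,j}$ gives the first bound in (4). The triangle inequality in $\ell_2$ with weights $q_{t,j}$ gives the second.

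Let $\delta=\epsilon=0$. Then $\hat m_{t,i}=u_{t,i}\sqrt{\hat v_{t,i}}$, so (4) and $|u_{t,i}|\le K$ give $\big||h_{t,i}|u_{t,i}-h_{t,i}\big|\le C/\|w_t\|$. Multiplying by $\operatorname{sign}h_{t,i}$ and summing gives $\langle h_t,u_t\rangle\ge\|h_t\|_1-C/\|w_t\|$. Integrating the gradient along the step proves (5). ∎

By Euler's identity, $H(z)=\langle\nabla H(z),z\rangle$. Put $\Delta(z)=\|\nabla H(z)\|_1-H(z)$. The nonzero KKT points for maximizing $H$ on the cube form the set
$$\mathcal K(H)=\{z\ne0:\ \|z\|_\infty\le1,\ \Delta(z)=0\}.$$
A nonzero point of the cube lies in $\mathcal K(H)$ exactly when $z_i=\operatorname{sign}\partial_iH(z)$ for every $i$ with $\partial_iH(z)\neq0$.

**Lemma 11.** *Suppose $\nabla H$ never vanishes, gradients are exact, and $\epsilon=0$.*

1. *Either $(w_t)$ is bounded, or every limit point of the bounded sequence $w_t/t$ lies in $\mathcal K(H)$. If $\mathcal K(H)$ is finite, $w_t/t$ converges.*
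2. *Let $z^*$ be an isolated point of $\mathcal K(H)$ and a strict local maximizer of $H$ on the cube. Suppose $z^*$ is a limit of points where no partial derivative vanishes. Then $w_t/t\to z^*$ for a nonempty open set of $w_0$.*

*Proof.* We first show that an unbounded trajectory grows linearly. By (5), there are $c>0$ and $R\ge\|w_0\|$ such that $H$ increases by at least $c$ at each step taken from outside the ball of radius $R$. Let $M$ be the maximum of $H$ on that ball.

Steps are bounded, so an unbounded trajectory spends arbitrarily long stretches outside the ball. The value of $H$ at the start of each stretch is uniformly bounded below. Thus $H(w_t)>M$ at some time. From then on the trajectory stays outside the ball, and $H$ gains at least $c$ per step. Since $|H(w)|\le C\|w\|$, the norm grows linearly.

Next, take $\tau\ge\max\{1,\|w_0\|_\infty\}$ and put $\ell=t+\tau$ and $z_t=w_t/\ell$. Lemma 9 gives
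$$\|z_t\|_\infty\le1+C/\ell,\qquad\|z_{t+1}-z_t\|\le C/\ell,\qquad\Delta(z_t)\ge-C/\ell.\tag{6}$$
As long as $\|z_t\|$ is bounded below by a positive constant, homogeneity, (5) and (6) give
$$H(z_{t+1})-H(z_t)=\frac{H(w_{t+1})-H(w_t)-H(z_t)}{\ell+1}\ge\frac{|\Delta(z_t)|}{\ell+1}-\frac C{\ell^2}.\tag{7}$$

*Part 1.* On an unbounded trajectory, (7) holds for all large $t$. Since $H(z_t)$ is bounded, $\sum_{t\geq1}|\Delta(z_t)|/t<\infty$.

The function $\Delta$ is Lipschitz on compact sets that avoid the origin. So if $|\Delta(z_t)|\ge\xi>0$ at a large time $t$, then (6) gives $|\Delta(z_{t'})|\ge\xi/2$ for $t\le t'\le(1+c\xi)t$. Each such interval contributes a fixed positive amount to the series. Hence $\Delta(z_t)\to0$, and all limit points lie in $\mathcal K(H)$. The increments of $z_t$ tend to zero, so a finite limit set is a single point.

*Part 2.* Choose $\varrho<\|z^*\|/2$ such that, within distance $\varrho$ of $z^*$, there is no other point of $\mathcal K(H)$ and $z^*$ is the unique maximizer on the cube. By compactness, there is $\xi>0$ such that $H\le H(z^*)-2\xi$ on the shell
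$$\Sigma=\{z:\ \varrho/2\le\|z-z^*\|\le\varrho,\ \|z\|_\infty\le1+\xi\}.$$
Choose a nonempty open subset $O$ of the cube, within distance $\varrho/2$ of $z^*$, on which $H>H(z^*)-\xi$ and all partial derivatives are bounded away from zero. This is possible by the hypothesis and scale invariance.

For $w_0\in\tau O$, the constants in (6) and (7) are uniform in $\tau$ and $w_0$ while $\|z_t-z^*\|\le\varrho$. Take $\tau$ large. Then (6) prevents $z_t$ from jumping over $\Sigma$. By (7), $H(z_t)$ stays above $H(z_0)-\xi$, so $z_t$ cannot enter $\Sigma$ either. Thus $z_t$ remains within $\varrho/2$ of $z^*$, and part 1 gives $z_t\to z^*$. ∎

### B.2 Geometry of the planar gradient

*Proof of Lemma 4.* By (2),
$$g'(\theta)=\rho(\theta)\,(-\sin\theta,\cos\theta),\qquad\rho(\theta)=r(\theta+\alpha)+r(\theta-\alpha)-2r(\theta),\tag{8}$$
where $r(\theta)=\phi(\lambda\cos\theta)(1+\lambda^2\sin^2\theta)$. Both $r$ and $\rho$ are even and $\pi$-periodic.

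**Step 1: $\rho$ changes sign once on $[0,\pi/2]$.** Put $v=\lambda^2\sin^2\theta$. Then $r=\phi(\lambda)(1+v)e^{v/2}$, which is increasing and strictly convex in $v\ge0$. Also
$$\lambda^2\sin^2(\theta\pm\alpha)=v+A\pm D,\qquad A=(\lambda^2-2v)\sin^2\alpha,\qquad D=\tfrac12\lambda^2\sin2\theta\sin2\alpha.$$
On $[0,\pi/4]$ we have $A\ge0$ and $(A,D)\ne(0,0)$, so $\rho>0$.

On $[\pi/4,\pi/2]$ we use
$$1+\frac{\rho}{2r}=e^{A/2}\left[\Big(1+\frac A{1+v}\Big)\cosh\frac D2+\frac D{1+v}\sinh\frac D2\right].$$
On this interval $v$ increases, while $A$, $A/(1+v)$ and $D\ge0$ decrease. Moreover $1+A/(1+v)>0$, since $v+A\ge0$. So the right side decreases strictly.

At $\theta=\frac\pi2-\frac\alpha2$ we have $r(\theta+\alpha)=r(\theta)$ and $|\theta-\alpha|<\theta$, so $\rho<0$. Hence there is $\theta_c\in(\frac\pi4,\frac\pi2-\frac\alpha2)$ with $\rho>0$ on $[0,\theta_c)$ and $\rho<0$ on $(\theta_c,\frac\pi2]$. By (8), $g_1$ decreases and $g_2$ increases on $[0,\theta_c]$. The reverse holds on $[\theta_c,\frac\pi2]$.

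**Step 2: the gradient at $\theta_c$.** Write $\phi_j=\phi(\zeta_j)$. In terms of $y=\phi(\lambda\cos\theta)/\phi(\lambda)\ge1$, we have $r=\phi(\lambda)\,y(1+2\log y)$. This is strictly increasing and convex in $y$. Thus $\rho(\theta_c)=0$ and Jensen's inequality give $\kappa\le0$ at $\theta_c$.

Since $\frac\alpha2<\theta_c<\frac\pi2-\frac\alpha2$, we also have $\lambda\ge\zeta_1\ge\zeta_0\ge|\zeta_2|$. Therefore
$$0\ge\kappa\ge\phi_1-\phi_0=-\int_{\zeta_0}^{\zeta_1}z\phi(z)\,dz\ge-\lambda\Phi(-\zeta_0).$$
Inserting this in (1) gives, at $\theta_c$,
$$g_1\ge2\lambda\Phi(-\zeta_0)+\kappa\cos\theta_c>0,$$
$$g_1\sin\alpha-g_2\cos\alpha=\lambda\Phi(\zeta_2)\sin2\alpha+2\lambda\Phi(-\zeta_0)\sin\alpha+\kappa\sin(\alpha-\theta_c)>0.$$
The last inequality uses $\sin(\alpha-\theta_c)\le\sin\alpha$. Hence $G(\theta_c)<\alpha$.

**Step 3: endpoints and symmetry.** Put $b=\lambda+\nu$. By (1), $g(-\theta)=(g_1(\theta),-g_2(\theta))$ and $g(\theta)+g(\theta+\pi)=(2b,0)$. Therefore
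$$g(\pi-\theta)=(2b-g_1(\theta),\ g_2(\theta)).\tag{9}$$
In particular $g_2(0)=0$ and $g_1(\pi/2)=b$.

Let $\chi(z)=2\psi(z)-z=\mathbb E|z+Z|$, where $Z$ is standard Gaussian. This function is even and strictly increasing on $[0,\infty)$. Euler's identity gives
$$g_1(0)=b+\chi(\nu)-\chi(\lambda)<b,\qquad g_2(\pi/2)=\chi(S)-\chi(0)>0.$$
Together with Steps 1 and 2, this shows $0<g_1\le b$ on $[0,\frac\pi2]$ and $g_2>0$ on $(0,\frac\pi2]$. The monotonicity of $G=\arctan(g_2/g_1)$ follows from Step 1. The remaining claims follow from (9). ∎

In the rotated problem, say that $w\ne0$ has *data angle* $\theta$ if its polar angle is $\theta+\gamma$. At such a point,
$$\nabla F(w)\ \text{ has polar angle }\ \gamma+G(\theta)\in(\gamma-\alpha,\gamma+\alpha)\subset(-\pi/2,\pi).\tag{10}$$

*Proof of Lemma 5.* If $\theta_c\le\pi/4+\gamma$, then $G\le\Gamma(\gamma)<\gamma$ everywhere, so $\gamma+G<\pi/2$. Otherwise $\pi/4+\gamma<\theta_c<\pi/2-\alpha/2$. This gives $\alpha<\pi/2-2\gamma$, and again $\gamma+G<\pi/2$. By (10), $\partial_1F>0$ away from the origin. At the origin, $\partial_1F=2b\cos\gamma>0$.

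A nonzero point with $|w_2|\le|w_1|$ has data angle $\theta$ or $\theta+\pi$, where $|\theta|\le\pi/4+\gamma\le\pi/2$. By Lemma 4,
$$|G(\theta+\pi)|=G(\pi-|\theta|)\le G(|\theta|)=|G(\theta)|\le\Gamma(\gamma)<\gamma.$$
So the angle in (10) lies in $(0,2\gamma)$, and $\partial_2F>0$. ∎

### B.3 Proofs from Sections 4 and 6

*Proof of Proposition 8.* By Lemma 5 and compactness, there is $c>0$ such that $\partial_1F\ge2c$ everywhere and $\partial_2F\ge2c$ on the larger cone
$$\mathcal C=\{w\ne0:\ |w_2|\le(1+c)|w_1|\}.$$
Take $\delta_0\le c$. Then $a\hat m_{t,1}\ge c$ and $\hat v_{t,1}$ is bounded. So $au_{t,1}$ is bounded below by a positive constant, and $\|w_t\|\to\infty$.

By (4), at all times when $\partial_iF(w_t)\ge2c$,
$$|au_{t,i}-1|\le C(\delta+\epsilon)+o(1),\tag{11}$$
with $C$ depending only on $c$. For $i=1$ this holds at all times. Hence $\limsup_t|aw_{t,1}/t-1|\le C(\delta+\epsilon)$.

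Lemma 9 gives $|w_{t,2}|\le t+O(1)$. If $\delta_0$ is small enough, it follows that $w_t\in\mathcal C$ for all large $t$. Then (11) holds for $i=2$ as well, and averaging over $t$ completes the proof. ∎

*Proof of Theorem 3.* Part 1 is Proposition 8 with $\delta=\epsilon=0$.

The bounds in part 3 follow from Lemma 4. By (3), a solution of $\gamma=\Gamma(\gamma)$ either equals $G(\theta_c)$ or is a zero of $\gamma-G(\pi/4+\gamma)$. This function is real analytic on $\mathbb R$ and nonzero at $0$, so it has finitely many zeros in $[0,\pi/4]$.

**Convergence.** The gradient never vanishes, so $\mathcal K(\pm F)$ lies on the boundary of the square. Each of its points is a vertex or a critical point of $F$ along an edge. By (2) and (8), the second derivative along an edge is a positive multiple of $\rho$ at the data angle. This has finitely many zeros, so by Rolle's theorem each edge has finitely many critical points. Lemma 11 now gives convergence.

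It remains to prove part 2. We locate the limits of negative neurons, and then find two attractors for positive neurons.

**Negative neurons.** Let $-n\in\mathcal K(-F)$, and let $\theta$ be the data angle of $n$. Then $n_i=\operatorname{sign}\partial_iF(-n)$ whenever this derivative is nonzero.

Suppose $\partial_1F(-n)\le0$. By (10), $\partial_2F(-n)>0$, so $n_2=1$ and $\theta\in[0,\pi)$. Then $G(\theta+\pi)\le0$, and (10) gives $\partial_1F(-n)>0$, a contradiction. Hence $n_1=1$ and $\theta\in[-\pi/4-\gamma,\pi/4-\gamma]$.

If $\theta<0$, then $G(\theta+\pi)>0$, so $\partial_2F(-n)>0$ and $n=(1,1)$. That point has $\theta\ge0$, again a contradiction. Thus $\theta\in[0,\pi/4-\gamma]$.

On the corresponding segment of the left edge we have $\rho>0$, so $F$ is strictly convex along it. The KKT point $-n$ must be its unique minimizer there. Consequently there is a single $n=(1,n_2)$ with $0<n_2\le1$ such that every negative neuron has normalized limit $-n$ or $0$.

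**Two positive attractors.** On the top edge of the square the data angle lies in $[0,\pi)$, so $\partial_2F>0$ by (10). Let $z^\uparrow$ maximize $F$ on that edge. The edge has finitely many critical points, so $z^\uparrow$ is a strict local maximizer along it. Since $\partial_2F>0$, it is a strict local maximizer on the square.

Now use $\gamma<\Gamma(\gamma)$. Put $\theta_1=\min\{\theta_c,\pi/4+\gamma\}$ and $y_1=\tan(\gamma-\theta_1)\in[-1,0)$. At $(1,y_1)$ the gradient has angle $\gamma-\Gamma(\gamma)<0$, so $\partial_2F<0$. By continuity, $\partial_2F(1,y_2)<0$ for some $y_2\in(y_1,0)$.

Let $z^\downarrow$ maximize $F$ on $\{1\}\times[-1,y_2]$. It is not the upper endpoint. Data angles on this segment are negative, so $\partial_1F>0$ there. As before, $z^\downarrow$ is a strict local maximizer on the square, and $z^\downarrow_2<0$.

Both partial derivatives of $F$ are analytic away from the origin and nonzero at data angle $0$. Their zero sets are therefore nowhere dense. Lemma 11 gives open sets $O_1,O_2$ attracted to $z^\uparrow$ and $z^\downarrow$.

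**Nonlinearity.** Suppose both limits occur, and let $f_\infty=\lim_t f(W_t;\cdot)/t$. Take $x=(n_2,-1)$, which is orthogonal to $n$. Negative neurons contribute zero at $x$, and $\langle z^\downarrow,x\rangle>0$. So $f_\infty(x)>0$.

Next, $\langle z^\uparrow,-x\rangle=1-n_2z^\uparrow_1\ge0$, with equality only if $z^\uparrow=n=(1,1)$. Put $x'=x-\xi n$ for small $\xi>0$. In either case $\langle z^\uparrow,-x'\rangle>0$ and $\langle-n,-x'\rangle<0$, so $f_\infty(-x')>0$. By continuity, $f_\infty(x')>0$ too. ∎

*Proof of Theorem 6.* **Part 1.** For $0\le\theta\le\pi/4+\gamma_1$, all three $\zeta_j$ are at least $c\lambda$. By (1) and (8), $g_1=(2+o(1))\nu$ and $\|g'\|=o(1)$, uniformly on this interval. Thus $G'=o(1)$ and $G=o(1)$ there.

For $\pi/4\le\theta\le\pi/4+\gamma_1$ we also have, uniformly,
$$r(\theta+\alpha)/r(\theta)\ge\exp\big(\tfrac12\lambda S\sin(2\theta+\alpha)\big)\to\infty.$$
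So eventually $\rho>0$ on this interval, and $\theta_c>\pi/4+\gamma_1$.

By (3), $\gamma-\Gamma(\gamma)=\gamma-G(\pi/4+\gamma)$ on $[0,\gamma_1]$. This function is negative at $0$, positive at $\gamma_1$, and has derivative $1+o(1)$. It has a unique zero $\gamma_*$, and $\gamma_*=(1+o(1))G(\pi/4)$.

At $\theta=\pi/4$ we have $\zeta_2=(\nu-S)/\sqrt2\to\infty$. Both $\zeta_0$ and $\zeta_1$ exceed $\zeta_2$ by at least $S_0/\sqrt2$. Using $\Phi(-z)\sim\phi(z)/z$,
$$g_2=S\big[\Phi(-\zeta_2)-\Phi(-\zeta_1)\big]+\frac\kappa{\sqrt2}\sim\phi(\zeta_2)\Big(\frac S{\zeta_2}+\frac1{\sqrt2}\Big)=\frac{\nu+S}{\sqrt2\,(\nu-S)}\,\phi(\zeta_2).$$
Dividing by $g_1\sim2\nu$ gives the formula for $\gamma_*$. If $\alpha_0<\pi/8$, apply the result with $\gamma_1=\alpha_0$, and use $\Gamma<\alpha$ for larger angles.

**Part 2.** Fix $\theta\in(\pi/2-\alpha,\pi/4+\gamma)$. As $S\to\infty$ we have $\zeta_0,\zeta_1\to\infty$ and $\zeta_2\to-\infty$. By (1), $g(\theta)/\lambda\to e(\alpha)$. Hence $\Gamma(\gamma)\ge G(\theta)\to\alpha>\gamma$. ∎

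### B.4 Proofs from Section 5

*Proof of Theorem 7.* Put $X_i=\sqrt d\,(b_{1,i},b_{2,i})\in\mathbb R^2$, so that $\frac1d\sum_i\|X_i\|^2=2$. By (1),
$$\sqrt d\,\partial_iF(w)=PX_{i1}+QX_{i2}+\kappa\sqrt d\,\bar w_i,\tag{12}$$
where
$$P=\nu[\Phi(\zeta_1)+\Phi(\zeta_2)]+2\lambda\Phi(-\zeta_0),\qquad Q=S[\Phi(\zeta_1)-\Phi(\zeta_2)].$$
At $w=0$, take $P=2\nu+2\lambda$ and omit the other terms.

If $\zeta_0\ge0$, then $\zeta_1+\zeta_2\ge0$, so $\Phi(\zeta_1)+\Phi(\zeta_2)\ge1$. Otherwise $2\Phi(-\zeta_0)\ge1$. Therefore
$$\nu\le P\le4\lambda,\qquad|Q|\le P\tan\alpha\le P,\qquad|\kappa|\le1.\tag{13}$$
In particular $\langle b_1,\nabla F\rangle\ge\nu-1$, so the gradient never vanishes when $d$ is large.

**Step 1: properties of the rotation.** Let $Y_1,Y_2,\dots$ be i.i.d. $\mathcal N(0,I_2)$. For each $d$, realize $(b_1,b_2)$ by applying Gram–Schmidt to the columns of the matrix with rows $Y_1,\dots,Y_d$. Then
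$$X_{i1}=A_dY_{i1},\qquad X_{i2}=B_d(Y_{i2}-C_dY_{i1}),$$
where $A_d,B_d\to1$ and $C_d\to0$ almost surely. The following hold almost surely.

- (a) The empirical law of the $X_i$ converges weakly to $\mathcal N(0,I_2)$.
- (b) For large $d$, $\max_i\|X_i\|\le\log d$ and $\min_i|X_{i1}|\ge d^{-1-\delta/4}$.
- (c) For large $d$, at least $d^{\delta/8}$ indices satisfy $|X_{i1}|\le d^{-1+\delta/4}$ and $|X_{i2}|\le1/\log d$.

Property (a) follows from the strong law. For (b), Borel–Cantelli gives $\|Y_i\|\le\frac12\log i$ and $|Y_{i1}|\ge i^{-1-\delta/8}$ for all large $i$. For (c), count the $i\le d$ for which $Y_i$ satisfies the two bounds halved. This count is binomial with mean of order $d^{\delta/4}/\log d$, so Chernoff's bound and Borel–Cantelli apply.

Fix a realization satisfying (a)–(c). It suffices to prove the conclusions for all large $d$. Constants below do not depend on $d$.

**Step 2: every trajectory is unbounded.** Let $J=\{i:3\le X_{i1}\le4,\ |X_{i2}|\le1\}$. By (a), $|J|\ge cd$. For $i\in J$, (13) shows that the first two terms of (12) sum to a number in $[2\nu,20\lambda]$.

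Let $R_{t,i}$ be the last term of (12) at $w_t$, so $\sum_iR_{t,i}^2\le d$. Define $E_{t,i}\geq0$ by
$$E_{t,i}^2=\sum_j(p_{t,j}+q_{t,j})R_{t-j,i}^2.$$
Then $\sum_iE_{t,i}^2\le2d$, so at most $2d/\nu^2$ indices have $E_{t,i}>\nu$. Every other $i\in J$ satisfies $a\sqrt d\,\hat m_{t,i}\ge\nu$ and $\sqrt{d\,\hat v_{t,i}}\le21\lambda$. For these indices, $au_{t,i}\ge(\cos\alpha)/21\ge1/30$. Hence for large $d$ and all $t$,
$$a\sum_{i\in J}u_{t,i}\ge\frac{|J|}{30}-\frac{2d}{\nu^2}\Big(K+\frac1{30}\Big)\ge1.$$
So $(w_t)$ is unbounded. By Lemma 11, all limit points of $w_t/t$ lie in $\mathcal K(aF)$.

**Step 3: locating the KKT points.** Consider a sequence, indexed by $d$, of nonzero points $z$ of the cube. Suppose that outside a set of $o(d)$ indices, $z_i=a\operatorname{sign}\partial_iF(z)$ whenever $\partial_iF(z)\ne0$. We claim that
$$z_i=as_i\quad\text{for all but }o(d)\text{ indices.}\tag{14}$$

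By (13), every subsequence has a further subsequence on which the polar angle of $(P,Q)$ tends to some $\xi\in[-\alpha,\alpha]$. It suffices to prove (14) along such a subsequence.

After division by $\|(P,Q)\|\ge\nu$, the right side of (12) differs from $\langle e(\xi),X_i\rangle$ by an error whose mean square over $i$ tends to zero. The limiting law in (a) gives lines measure zero. Hence $z_i=a\operatorname{sign}\langle e(\xi),X_i\rangle$ for all but $o(d)$ indices, and $\|z\|\sim\sqrt d$.

The bounded second moments give uniform integrability, so
$$(\langle b_1,\bar z\rangle,\langle b_2,\bar z\rangle)\to a\,\mathbb E\big[Y_1\operatorname{sign}\langle e(\xi),Y_1\rangle\big]=a\sqrt{2/\pi}\;e(\xi).\tag{15}$$
Since $|\xi\pm\alpha|\le2\alpha<\pi/2$, both $a\zeta_1$ and $a\zeta_2$ tend to $+\infty$. Therefore
$$|Q|/P\le\tan\alpha\,|\Phi(\zeta_1)-\Phi(\zeta_2)|\to0.$$
So $\xi=0$, which proves (14). The claim holds for arbitrary sequences, hence uniformly over $\mathcal K(aF)$. With Step 2, this proves part 1.

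**Step 4: estimates near $as$.** Let $z$ be any sequence of points of the cube satisfying (14). Then (15) holds with $\xi=0$. Thus
$$a\zeta_1\sim a\zeta_2\sim\sqrt{2/\pi}\,\nu,\qquad a\zeta_0\sim\sqrt{2/\pi}\,\lambda.$$
The ratio $\lambda/\nu>1$ is fixed, so $(1+\lambda^2)\phi(\zeta_0)=o(\phi(\zeta_1))$ and $\kappa\sim\phi(\zeta_1)+\phi(\zeta_2)$. Using $\Phi(-y)\le\phi(y)/y$ for $y>0$, together with (2), we obtain
$$\kappa=e^{-(1+o(1))\nu^2/\pi},\qquad|Q|\le C\kappa,\qquad\|z\|\nabla^2F(z)\succeq\tfrac\kappa2\,\Pi.\tag{16}$$

**Step 5: above the threshold.** Suppose $\nu^2\ge(1+\delta)\pi\log d$, and let $z\in\mathcal K(aF)$. By (16), $\kappa\le d^{-1-\delta/2}$. By (b) and $\|z\|\sim\sqrt d$, the last two terms of (12) are at most $Cd^{-1-\delta/2}\log d$ in absolute value. The first term is at least $d^{-1-\delta/4}$ in absolute value.

Hence $\operatorname{sign}\nabla F(z)=s$, and $z=as$. With Step 2, this proves part 2.

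**Step 6: attractors below the threshold.** Suppose $\nu^2\le(1-\delta)\pi\log d$. Let $I$ consist of $\lceil d^{\delta/8}\rceil$ indices from (c). Prescribe arbitrary signs on $I$, and let $z$ maximize $F$ over the corresponding face of the cube. Step 3 applies with $a=1$, so (16) holds and $\kappa\ge d^{-1+\delta/2}$.

By (16), $\partial_i^2F(z)>0$ for every $i$. If $\partial_iF(z)=0$ for some $i\notin I$, moving $z_i$ would increase $F$ within the face. Thus $z_i=\operatorname{sign}\partial_iF(z)\ne0$ for all $i\notin I$, and $z$ is a vertex. For $i\in I$, (12) gives
$$z_i\sqrt d\,\partial_iF(z)\ge\kappa-4\lambda d^{-1+\delta/4}-C\kappa/\log d>0,$$
since $\lambda=O(\sqrt{\log d})$.

So $z=\operatorname{sign}\nabla F(z)$ with no zero entries. Such a vertex is a strict local maximizer and is isolated in $\mathcal K(F)$. By Lemma 11 it attracts an open set. The $2^{|I|}$ sign choices give distinct vertices.

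**Step 7: nonlinearity.** We first show that $\mathcal K(-F)$ is a single point. Suppose $z\ne z'$ both belong to it. By Step 3, the whole segment between them satisfies (14). The points share a nonzero coordinate, so $z'-z$ is parallel to no point of the segment. By (16), $F$ is strictly convex along the segment. This contradicts the KKT inequalities
$$\langle\nabla F(z),z'-z\rangle\ge0,\qquad\langle\nabla F(z'),z-z'\rangle\ge0.$$
So all negative neurons have the same normalized limit $-n$.

Now take three vertices from Step 6. By (14), no two are antipodal. A two-dimensional subspace is parametrized by two of the coordinates, so it contains at most four vertices of the cube. The three vertices and their negatives are six distinct points, so the three are linearly independent.

Two of them, say $z$ and $z'$, therefore have linearly independent projections on $n^\perp$. Choose $x\perp n$ with $\langle z,x\rangle>0>\langle z',x\rangle$. Negative neurons contribute $o(t)$ to $f(W_t;\pm x)$. Positive neurons contribute nonnegative amounts, and at each of $x$ and $-x$ one of them contributes a positive amount of order $t$. The run is nonlinear, which proves part 3. ∎
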